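# A Short Proof of the Performance Bounds for Primal-Dual Reinforcement Learning from Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamoutsi, Banjac and Lygeros (2021) showed that stochastic primal-dual mirror descent learns a policy from expert demonstrations with a sample complexity that does not depend on the number of states. We give a short, self-contained proof of their theorem for the same algorithm, step size and assumptions. One identity yields both of their performance bounds, with and without the coherence assumption. One exponential-moment estimate controls all the randomness of the algorithm. The proof needs no linear programming duality, auxiliary iterates or imported martingale inequality. It also removes the $n_\mu^{3/2}$ term from the iteration count and the value-function error from the bound under coherence. Our statement displays a logarithmic factor that the original $\mathcal O$-notation suppresses and adjusts two numerical constants. Examples show that neither change can simply be dropped.

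## 1. Introduction

In learning from demonstrations (LfD), an agent must match an expert in a Markov decision process (MDP) whose cost it never observes. Apprenticeship learning (Abbeel & Ng, 2004) assumes that this cost is a combination of known cost vectors. The task is then a linear program over occupancy measures (Syed et al., 2008).

Kamoutsi, Banjac and Lygeros (2021), henceforth KBL, restrict the Lagrangian of this program to linear features and solve the resulting game by stochastic mirror descent. Their main result (Theorem 1 there) gives two high-probability bounds on the cost of the output policy. The first holds for arbitrary features and the second under a coherence assumption.

Their proof has two long parts. The coherent case requires a perturbation bound for occupancy measures, a bound on the violation of the flow constraints, and dual optimizers of both the full and the relaxed problem. The stochastic analysis introduces a second mirror-descent sequence, the *ghost iterates*, and splits the error into three terms. These are controlled by Bernstein's inequality and two applications of the Azuma–Hoeffding inequality.

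**Contributions.** We eliminate the first part and shorten the second.

For the coherent case, we apply the assumption directly to the value function of the output policy. The remainder in the general bound is then zero, so no separate argument is needed.

For the stochastic analysis, we put the gradient noise and the second-order regret term into one martingale, which is affine in the comparator. Jensen's inequality reduces its maximum to a sum over coordinate points, at no cost in the number of value features. One application of Markov's inequality finishes the estimate.

Beyond basic facts about MDPs, the only result we import is Hoeffding's inequality for the demonstrations.

**Related works.** The formulation, algorithm and theorem are due to KBL. Evaluating the Lagrangian at the value function of the output policy is an idea of Cheng et al. (2020), and KBL use it for their first bound. Our Proposition 1 follows that argument and observes that it also settles the coherent case. Coherence comes from Bas-Serrano & Neu (2020), who, like KBL, use it to bound the flow violation.

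Ghost iterates go back to Nemirovski et al. (2009). They underlie the in-expectation analyses of Jin & Sidford (2020) and Neu & Okolo (2024), and Junca & Leiva (2025) adapt the former to apprenticeship learning. The high-probability analysis of Cheng et al. (2020) for forward reinforcement learning uses a union bound instead, with separate concentration arguments for its error terms. Viano et al. (2022) avoid coherence with a different algorithm.

Our elementary tools are standard. They are the regret bounds for exponential weights (Auer et al., 2002) and projected gradient steps (Zinkevich, 2003), and the exponential-moment calculation behind Freedman's inequality (Freedman, 1975; Beygelzimer et al., 2011). Using the hyperbolic cosine of a norm to obtain dimension-free bounds is familiar from Pinelis (1994). We prove the forms we need.

## 2. Preliminaries and Problem Setup

### 2.1. Basic Definitions and Notations

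We largely keep the notation of KBL. We write $\Delta_{\mathcal S}$ for the simplex over a finite set $\mathcal S$, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\Pi_\Lambda$ for the Euclidean projection onto $\Lambda$. Inequalities, squares and exponentials of vectors are taken entrywise.

### 2.2. Reinforcement Learning

Fix finite state and action spaces $\mathcal X$ and $\mathcal A$, a transition law $P$, an initial distribution $\nu_0$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ has value function and occupancy measure
$$
V_c^\pi(x)=(1-\gamma)\,\mathbf E_x^\pi\sum_{t\ge0}\gamma^tc(x_t,a_t),\qquad
\mu_\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbf P^\pi_{\nu_0}[x_t=x,a_t=a].
$$
Its total cost is $\rho_c(\pi)=\langle\nu_0,V_c^\pi\rangle=\langle\mu_\pi,c\rangle$. Define
$$
(T^*u)(x,a)=\frac{u(x)-\gamma\sum_yP(y|x,a)u(y)}{1-\gamma},
$$
and let $T$ be the transpose of $T^*$. Telescoping gives $T\mu_\pi=\nu_0$. For a stationary policy, the Bellman equation (Puterman, 1994) reads
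$$
\sum_a\pi(a|x)\,(c-T^*V_c^\pi)(x,a)=0\qquad\text{for all }x. \tag{1}
$$

### 2.3. Learning from Demonstrations

We are given costs $c_1,\dots,c_{n_c}$ with $\|c_i\|_\infty\le1$, which form the columns of a matrix $C$. For $w\in\mathcal W=\Delta_{[n_c]}$, put $c_w=Cw$. The unknown cost $c_{\rm true}$ is of this form.

Let $\pi_{\rm E}$ be the expert policy, and define
$$
\delta_{\mathcal C}(\pi,\pi_{\rm E})=\max_{i\in[n_c]}\big(\rho_{c_i}(\pi)-\rho_{c_i}(\pi_{\rm E})\big),\qquad
\alpha^\star=\min_\pi\delta_{\mathcal C}(\pi,\pi_{\rm E}).
$$
The minimum is over stationary policies, and $\pi_{\rm A}$ denotes a minimizer. We abbreviate $\mu_{\rm E}=\mu_{\pi_{\rm E}}$ and $\mu_{\rm A}=\mu_{\pi_{\rm A}}$.

The learner can sample from $\nu_0$ and from each $P(\cdot|x,a)$. It also has $m$ independent expert trajectories $(x_t^k,a_t^k)_{t=0}^H$, from which it estimates $\rho_i=\rho_{c_i}(\pi_{\rm E})$ by
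$$
\hat\rho_i=\frac{1-\gamma}{m}\sum_{k=1}^m\sum_{t=0}^H\gamma^tc_i(x_t^k,a_t^k)\in[-1,1].
$$

### 2.4. Technique Overview

Proposition 1 bounds the cost of a policy by a saddle-point residual. Proposition 2 bounds the empirical residual of the algorithm's output. Hoeffding's inequality connects the two residuals and gives Theorem 1. Appendices A and B contain the whole proof. Appendix C concerns only the wording of the original statement.

## 3. The Linearly-Relaxed Saddle-Point Problem

Let $\Phi$ have columns $\phi_1,\dots,\phi_{n_\mu}\in\Delta_{\mathcal X\times\mathcal A}$, and let $\Psi\in[-1,1]^{\mathcal X\times n_u}$ have rows $\psi_x$. Fix $\beta\ge2$ and set
$$
\Theta=\Delta_{[n_\mu]},\qquad
\Lambda=\Big\{\lambda\in\mathbb R^{n_u}:\|\lambda\|_2\le\frac{\beta}{\sqrt{n_u}}\Big\},\qquad
Z=\Theta\times\Lambda\times\mathcal W,\qquad
\kappa=\frac{\beta}{1-\gamma}\ge2 .
$$
Write $\mu_\theta=\Phi\theta$ and $u_\lambda=\Psi\lambda$. Let $\pi_\theta(a|x)\propto\mu_\theta(x,a)$, with an arbitrary choice at states of zero mass.

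On $Z$ we have $\|u_\lambda\|_\infty\le\|\lambda\|_1\le\beta$. Since $1+\frac{1+\gamma}{1-\gamma}=\frac2{1-\gamma}$, the triangle inequality gives
$$
\Big|c_w(x,a)-\frac{u_\lambda(x)-\gamma u_\lambda(y)}{1-\gamma}\Big|\le2\kappa,\qquad
\|c_w-T^*u_\lambda\|_\infty\le2\kappa,\qquad
\|\nu_0-T\mu_\theta\|_1\le\frac2{1-\gamma}. \tag{2}
$$

For $z=(\theta,\lambda,w)$, the Lagrangian and the saddle-point residual are
$$
\mathcal L(z)=\langle\mu_\theta-\mu_{\rm E},\,c_w-T^*u_\lambda\rangle
=\langle\mu_\theta-\mu_{\rm E},c_w\rangle+\langle\nu_0-T\mu_\theta,u_\lambda\rangle,
$$
$$
\epsilon_{\rm sad}(z)=\max_{\lambda'\in\Lambda,\,w'\in\mathcal W}\mathcal L(\theta,\lambda',w')-\min_{\theta'\in\Theta}\mathcal L(\theta',\lambda,w).
$$

### 3.1. From Residuals to Policies

Let $i_\theta$ attain the maximum in $\delta_{\mathcal C}(\pi_\theta,\pi_{\rm E})$. The two approximation errors are
$$
\varepsilon_\mu=\frac{2\beta}{1-\gamma}\min_{\theta'\in\Theta}\|\mu_{\theta'}-\mu_{\rm A}\|_1,\qquad
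\varepsilon_u(\theta)=\frac2{1-\gamma}\min_{\lambda'\in\Lambda}\big\|u_{\lambda'}-V^{\pi_\theta}_{c_{i_\theta}}\big\|_\infty .
$$

**Assumption 1 (Coherence).** Whenever $\theta\in\Theta$ and $\|u\|_\infty\le2$, some $\lambda\in\Lambda$ satisfies $\langle\nu_0-T\mu_\theta,\,u-u_\lambda\rangle=0$.

**Proposition 1.** *Every $z=(\theta,\lambda,w)\in Z$ satisfies*
$$
\delta_{\mathcal C}(\pi_\theta,\pi_{\rm E})\le\epsilon_{\rm sad}(z)+\varepsilon_\mu+\varepsilon_u(\theta)+\alpha^\star .
$$
*Under Assumption 1, the term $\varepsilon_u(\theta)$ can be omitted.*

The proof is in Appendix A.

## 4. Algorithm and Finite-Sample Analysis

### 4.1. The Stochastic Primal-Dual LfD Algorithm

**Algorithm 1 (KBL).** Start from uniform $\theta_1$ and $w_1$, and from $\lambda_1=0$. For $n=1,\dots,N$, perform the following steps with fresh samples.

1. Draw $i_n$ uniformly from $[n_\mu]$, then $(x,a)\sim\phi_{i_n}$ and $y\sim P(\cdot|x,a)$. Set
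$$
g_{n,\theta}=n_\mu\Big(c_{w_n}(x,a)-\frac{u_{\lambda_n}(x)-\gamma u_{\lambda_n}(y)}{1-\gamma}+2\kappa\Big)e_{i_n}.
$$
2. Draw $x'\sim\nu_0$, $(x,a)\sim\mu_{\theta_n}$ and $y\sim P(\cdot|x,a)$. Set $g_{n,\lambda}=\psi_{x'}-\frac{\psi_x-\gamma\psi_y}{1-\gamma}$.
3. Draw $(x,a)\sim\mu_{\theta_n}$. Set $g_{n,w}=(c_i(x,a))_{i\in[n_c]}-\hat\rho-2\cdot\mathbf 1$.
4. Update
$$
\theta_{n+1,j}\propto\theta_{n,j}e^{-\eta g_{n,\theta,j}},\qquad
\lambda_{n+1}=\Pi_\Lambda\Big(\lambda_n+\frac{\eta\beta^2}{n_u}g_{n,\lambda}\Big),\qquad
w_{n+1,j}\propto w_{n,j}e^{\eta g_{n,w,j}} .
$$

Let $\hat z_N=(\hat\theta_N,\hat\lambda_N,\hat w_N)$ be the average of the iterates $z_n=(\theta_n,\lambda_n,w_n)$ over $n\le N$. Output $\hat\pi_N=\pi_{\hat\theta_N}$.

Round $N$ does not affect the output and is included only to simplify the sums.

### 4.2. Sample Complexity

Let $\hat\epsilon_{\rm sad}$ denote the residual of the empirical Lagrangian $\hat{\mathcal L}(z)=\mathcal L(z)+\langle w,\rho-\hat\rho\rangle$. For $\delta\in(0,1)$, put
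$$
\eta=\frac{1-\gamma}{\beta\sqrt{Nn_\mu}},\qquad
s=\sqrt{\log\frac{4n_\mu n_c}{\delta}},\qquad
D=\log(n_\mu n_c)+41s .
$$
Note that $s\ge1$. From now on, Algorithm 1 uses this step size, which is the one chosen by KBL.

**Proposition 2.** *Fix the demonstrations and let $N\ge n_\mu s^2$. With probability at least $1-\delta/2$,*
$$
\hat\epsilon_{\rm sad}(\hat z_N)\le\kappa D\sqrt{n_\mu/N}.
$$

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and suppose that*
$$
N\ge\frac{16\beta^2n_\mu D^2}{(1-\gamma)^2\varepsilon^2},\qquad
m\ge\frac{32\log(4n_c/\delta)}{\varepsilon^2},\qquad
H\ge\frac{\log(8/\varepsilon)}{1-\gamma}.
$$
*Then, with probability at least $1-\delta$,*
$$
\rho_{c_{\rm true}}(\hat\pi_N)-\rho_{c_{\rm true}}(\pi_{\rm E})
\le\delta_{\mathcal C}(\hat\pi_N,\pi_{\rm E})
\le\varepsilon+\varepsilon_\mu+\varepsilon_u(\hat\theta_N)+\alpha^\star .
$$
*Under Assumption 1, the right-hand side can be replaced by $\varepsilon+\varepsilon_\mu+\alpha^\star$.*

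Both results are proved in Appendix B. Theorem 1 compares with the statement of KBL as follows.

- **Approximation errors.** KBL state their errors through upper bounds. Their bound on $\varepsilon_{{\rm approx},\theta}$ is exactly $\varepsilon_\mu+\varepsilon_u(\theta)$. Their bound on $\varepsilon_{{\rm approx},w}$ in the coherent case is $\varepsilon_\mu+\frac4{1-\gamma}\|V^\star_{w_{\rm A}}-\Psi\lambda^\star\|_\infty$, where the second term involves dual optimizers. Theorem 1 removes that term.

- **Iterations.** Since $D^2=\mathcal O(\log^2(2n_\mu n_c)+\log(1/\delta))$, our condition on $N$ is the first term of their maximum, with the factor that their proof absorbs into $\mathcal O(\cdot)$ written out. (It is the quantity $M_2=\log n_\mu+\log n_c+\frac12$ there.) Example 1 shows that a factor $\log^2n_c$ is necessary at this step size. The second term of their maximum, of order $n_\mu^{3/2}$, is not needed.

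- **Demonstrations.** KBL print $m=8\log(4n_c/\delta)/\varepsilon^2$ and $H=\log(2/\varepsilon)/(1-\gamma)$. With these values our proof gives accuracy $9\varepsilon/4$, so the two statements differ by a constant rescaling of $\varepsilon$. Example 2 shows that the printed values do not guarantee accuracy $\varepsilon$, even as $N\to\infty$.

## A. Proof of Proposition 1

Put $i=i_\theta$ and $V=V_{c_i}^{\pi_\theta}$. Multiply (1) by $\sum_a\mu_\theta(x,a)$ and sum over $x$ to obtain $\langle\mu_\theta,c_i\rangle=\langle T\mu_\theta,V\rangle$. Hence, for every $\lambda'\in\Lambda$,
$$
\delta_{\mathcal C}(\pi_\theta,\pi_{\rm E})=\langle\nu_0,V\rangle-\langle\mu_{\rm E},c_i\rangle
=\mathcal L(\theta,\lambda',e_i)+\langle\nu_0-T\mu_\theta,\,V-u_{\lambda'}\rangle .
$$
By (2), some $\lambda'$ makes the last term at most $\varepsilon_u(\theta)$. Under Assumption 1, some $\lambda'$ makes it zero, because $\|V\|_\infty\le1$.

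In either case, $\mathcal L(\theta,\lambda',e_i)\le\epsilon_{\rm sad}(z)+\mathcal L(\theta',\lambda,w)$ for every $\theta'\in\Theta$. Using $T\mu_{\rm A}=T\mu_{\rm E}$ and (2),
$$
\mathcal L(\theta',\lambda,w)=\langle\mu_{\rm A}-\mu_{\rm E},c_w\rangle+\langle\mu_{\theta'}-\mu_{\rm A},\,c_w-T^*u_\lambda\rangle
\le\alpha^\star+2\kappa\|\mu_{\theta'}-\mu_{\rm A}\|_1 .
$$
Minimizing over $\theta'$ proves both claims. ∎

## B. Proof of Theorem 1

### B.1. Maxima of Affine Functions

Let $S$ be the set of the $2n_\mu n_un_c$ points $(e_i,\pm\beta e_j,e_k)$ in $\Theta\times\mathbb R^{n_u}\times\mathcal W$. These points need not lie in $Z$.

**Lemma 1.** *Every affine function $f$ on $\Theta\times\mathbb R^{n_u}\times\mathcal W$ satisfies*
$$
\max_{z\in Z}e^{f(z)}\le\frac1{n_u}\sum_{z\in S}e^{f(z)}.
$$

*Proof.* The maximum is attained with $\theta=e_i$ and $w=e_k$ for some $i$ and $k$. Write $f(e_i,\lambda,e_k)=b+\langle v,\lambda\rangle/\beta$. Its maximum over $\Lambda$ is $b+r$, where $r=(\frac1{n_u}\sum_jv_j^2)^{1/2}$. The function $x\mapsto\cosh\sqrt x=\sum_{l\ge0}x^l/(2l)!$ is convex on $[0,\infty)$. By Jensen's inequality,
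$$
e^{b+r}\le2e^b\cosh r\le\frac1{n_u}\sum_j\big(e^{b+v_j}+e^{b-v_j}\big).
$$
The exponents on the right are the values $f(e_i,\pm\beta e_j,e_k)$. ∎

### B.2. Proof of Proposition 2

Let $\mathbf E_n$ denote expectation given everything before round $n$, and put $g_n=(g_{n,\theta},-g_{n,\lambda},-g_{n,w})$. The step size satisfies $\eta^2\kappa^2n_\mu N=1$. By (2) and the definitions,
$$
0\le g_{n,\theta}\le4\kappa n_\mu e_{i_n},\qquad
\|g_{n,\lambda}\|_\infty\le\frac2{1-\gamma},\qquad
0\le-g_{n,w}\le4\cdot\mathbf 1. \tag{3}
$$
The conditional means of $g_{n,\theta}$, $g_{n,\lambda}$ and $g_{n,w}$ are
$$
\Phi^\top(c_{w_n}-T^*u_{\lambda_n})+2\kappa\mathbf 1,\qquad
\Psi^\top(\nu_0-T\mu_{\theta_n}),\qquad
C^\top\mu_{\theta_n}-\hat\rho-2\cdot\mathbf 1 .
$$
These are the partial gradients of $\hat{\mathcal L}$ at $z_n$, up to multiples of $\mathbf 1$ that vanish against differences of probability vectors. The function $\hat{\mathcal L}$ is affine in $\theta$ and affine in $(\lambda,w)$. So every $z=(\theta,\lambda,w)\in Z$ satisfies
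$$
\sum_{n=1}^N\langle\mathbf E_ng_n,\,z_n-z\rangle
=N\big[\hat{\mathcal L}(\hat\theta_N,\lambda,w)-\hat{\mathcal L}(\theta,\hat\lambda_N,\hat w_N)\big]. \tag{4}
$$

**Bounding the regret.** Consider exponential weights $p_n\in\Delta_{[d]}$ with a uniform start and losses $\ell_n\ge0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, each $j\in[d]$ satisfies
$$
\frac1de^{-\eta\sum_n\ell_{n,j}}\le\prod_n\langle p_n,e^{-\eta\ell_n}\rangle
\le\exp\sum_n\Big(-\eta\langle p_n,\ell_n\rangle+\frac{\eta^2}2\langle p_n,\ell_n^2\rangle\Big).
$$
Take logarithms and average over $j$ according to the comparator. For the two simplex variables this gives
$$
\eta\sum_n\langle g_{n,\theta},\theta_n-\theta\rangle\le\log n_\mu+\frac{\eta^2}2\sum_n\langle\theta_n,g_{n,\theta}^2\rangle,
$$
$$
\eta\sum_n\langle g_{n,w},w-w_n\rangle\le\log n_c+8\eta^2N\le\log n_c+2 .
$$
For the remaining variable, put $\tau=\eta\beta^2/n_u$. Expanding and summing $\|\lambda_{n+1}-\lambda\|_2^2\le\|\lambda_n+\tau g_{n,\lambda}-\lambda\|_2^2$ gives
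$$
\eta\sum_n\langle g_{n,\lambda},\lambda-\lambda_n\rangle
\le\frac{\eta\|\lambda\|_2^2}{2\tau}+\frac{\eta\tau}2\sum_n\|g_{n,\lambda}\|_2^2
\le\frac12+2\eta^2\kappa^2N\le\frac52 .
$$

Now define the following affine functions of $z$:
$$
X_n(z)=\langle g_n,z-z_n\rangle+\frac\eta2\langle\theta_n,g_{n,\theta}^2\rangle,\qquad
M(z)=\sum_{n=1}^N\big(X_n(z)-\mathbf E_nX_n(z)\big).
$$
The three regret bounds add up to $-\eta\sum_nX_n(z)\le\log(n_\mu n_c)+\frac92$ on $Z$.

Since $i_n$ is uniform, (3) gives $\mathbf E_n\langle\theta_n,g_{n,\theta}^2\rangle\le16\kappa^2n_\mu$. Hence
$$
\eta\sum_n\langle\mathbf E_ng_n,z_n-z\rangle\le8-\eta\sum_n\mathbf E_nX_n(z)=8-\eta\sum_nX_n(z)+\eta M(z).
$$
Maximizing over $z$ and using (4), we obtain
$$
\eta N\,\hat\epsilon_{\rm sad}(\hat z_N)\le\log(n_\mu n_c)+13+\eta\max_{z\in Z}M(z). \tag{5}
$$

**Bounding the martingale.** Fix $z=(\theta,\lambda,w)\in S$. We have $\|\lambda-\lambda_n\|_1\le2\beta$. By (3), the $\lambda$-part of $X_n(z)$ has absolute value at most $4\kappa$, and the $w$-part at most $4\le2\kappa$. Writing $h=g_{n,\theta,i_n}$, the remaining part is
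$$
h\,\theta_{i_n}-h\Big(1-\frac{\eta h}2\Big)\theta_{n,i_n},\qquad\text{where }0\le\eta h\le4\sqrt{n_\mu/N}\le4 .
$$
Therefore
$$
|X_n(z)|\le6\kappa+4\kappa n_\mu(\theta_{i_n}+\theta_{n,i_n}).
$$
The right-hand side is at most $14\kappa n_\mu$ and has conditional mean $14\kappa$. It follows that $\mathbf E_nX_n(z)^2\le(14\kappa)^2n_\mu$.

Take $t=s\eta/14$. Then $t|X_n(z)|\le s\sqrt{n_\mu/N}\le1$ and $t^2\,\mathbf E_nX_n(z)^2\le s^2/N$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$
\mathbf E_ne^{tX_n(z)}\le\exp\big(t\,\mathbf E_nX_n(z)+s^2/N\big).
$$
By the tower property, $\mathbf Ee^{tM(z)}\le e^{s^2}$ for each $z\in S$. Applying Lemma 1 to $tM$ gives
$$
\mathbf E\max_{z\in Z}e^{tM(z)}\le2n_\mu n_c\,e^{s^2}=\frac\delta2\,e^{2s^2}.
$$
By Markov's inequality, with probability at least $1-\delta/2$ we have $t\max_ZM\le2s^2$, that is, $\eta\max_ZM\le28s$. The right-hand side of (5) is then at most $D$. Since $1/(\eta N)=\kappa\sqrt{n_\mu/N}$, the proposition follows. ∎

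### B.3. Combining the Bounds

We estimate $\hat\rho-\rho$ as in Syed & Schapire (2007). Hoeffding's inequality (1963) states that an average of $m$ independent $[-1,1]$-valued variables deviates from its mean by more than $r$ with probability at most $2e^{-mr^2/2}$. Each $\hat\rho_i$ is such an average, and truncation gives $|\mathbf E\hat\rho_i-\rho_i|\le\gamma^{H+1}$.

Moreover, $|\hat{\mathcal L}-\mathcal L|\le\|\hat\rho-\rho\|_\infty$ on $Z$, so $\epsilon_{\rm sad}\le\hat\epsilon_{\rm sad}+2\|\hat\rho-\rho\|_\infty$.

The hypothesis on $N$ implies $N\ge n_\mu s^2$, so Proposition 2 applies. By a union bound, with probability at least $1-\delta$,
$$
\epsilon_{\rm sad}(\hat z_N)\le\kappa D\sqrt{\frac{n_\mu}N}+\sqrt{\frac{8\log(4n_c/\delta)}m}+2\gamma^{H+1}
\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon4 ,
$$
where we used $\gamma^{H+1}\le e^{-(1-\gamma)H}$.

Proposition 1 now gives both bounds on $\delta_{\mathcal C}(\hat\pi_N,\pi_{\rm E})$. The first inequality of the theorem holds because $c_{\rm true}$ is a convex combination of the $c_i$. ∎

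## C. The Constants in the Original Statement

Both examples have two actions $a$ and $b$, with $\beta=2$ and $\Psi=I$. The columns of $\Phi$ are the occupancy measures of the two constant policies, so $\theta=(\theta_a,\theta_b)$. The expert always plays $a$ and is optimal for $c_{\rm true}=c_1$. Taking $\pi_{\rm A}=\pi_{\rm E}$, we have $\alpha^\star=\varepsilon_\mu=\varepsilon_u=0$.

**Example 1 (The logarithmic factor).** Take one state. Let $c_1(a)=0$ and $c_1(b)=1$, and let all other $c_i$ vanish. Then $\lambda_n=0$ for all $n$, and the excess cost of the output is $\hat\theta_{N,b}$.

Suppose that $\eta N\le\frac12\log n_c$. Then $w_{n,1}\le e^{\eta N}/n_c\le n_c^{-1/2}$ throughout the run. Compare this run with one that has the same indices $i_n$ and all costs zero. The log-odds of $\theta_n$ in the two runs differ by at most
$$
2\eta Nn_c^{-1/2}\le n_c^{-1/2}\log n_c<1 .
$$
The logistic function is $\frac14$-Lipschitz, so the two values of $\hat\theta_{N,b}$ differ by less than $\frac14$. The zero-cost run is symmetric in $a$ and $b$. Hence the actual run has $\hat\theta_{N,b}>\frac14$ with probability at least $\frac12$.

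The guarantee with $\varepsilon=\delta=\frac14$ therefore requires $\eta N>\frac12\log n_c$, that is, $N>\frac14\kappa^2n_\mu\log^2n_c$.

**Example 2 (The printed values of $m$ and $H$).** Take $\varepsilon=\frac12$, $\delta=\frac14$ and $n_c=2$. Let $m$ and $H$ be the values printed by KBL, rounded up. Then $m$ does not depend on $\gamma$, and $\zeta=\gamma^{H+1}\to\frac14$ as $\gamma\to1$.

Put $p=1/(2m)$, and take two absorbing states with $\nu_0=(1-p,p)$. In the first state, $(c_1,c_2)$ equals $(-1,1)$ under action $a$ and $(1,1-2p)$ under action $b$. In the second state all costs vanish.

The excess true cost of $\pi_\theta$ is $r=2(1-p)\theta_b$. Every $\mu_\theta$ is an occupancy measure, so $\hat{\mathcal L}$ does not depend on $\lambda$. If a fraction $q$ of the demonstrations start in the second state, then
$$
\max_w\hat{\mathcal L}(\theta,\lambda,w)=F(r):=\max\{r-\xi,\ \xi-pr\},\qquad \xi=(1-p)-(1-q)(1-\zeta).
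$$

With probability $1-(1-p)^m>0.39$ we have $q\ge2p$. On this event, for $\gamma$ close enough to $1$,
$$
\xi\ge\zeta+p-2p\zeta\ge\tfrac14+\tfrac25p .
$$
The two branches of $F$ then cross at $2\xi/(1+p)\ge\frac12+\frac p4$, so $F$ has slope $-p$ on $[0,\frac12+\frac p4]$. An output with $r\le\frac12$ would thus have $\hat\epsilon_{\rm sad}\ge F(r)-\min F\ge p^2/4$.

By Proposition 2, applied with confidence parameter $0.2$, this has conditional probability at most $0.1$ for all large $N$. The excess cost therefore exceeds $\varepsilon$ with probability greater than $0.35>\delta$.
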